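# Collapse of the Multicategory Distance-weighted SVM onto Its Parent Methods under High-dimensional Isotropic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The angle-based multicategory distance-weighted support vector machine (MDWSVM) mixes the losses of the support vector machine (SVM) and distance-weighted discrimination (DWD). It is meant to avoid the data piling of SVM and to improve its direction in high dimensions. We determine how much the mixing can achieve. Our model has fixed class proportions, i.i.d. sub-Gaussian noise, sample size $n\to\infty$ and dimension $d\gg n$. Squared distances between class means are $O(d/n)$, with a spread condition for non-Gaussian noise. Fix the mixing weight. For norm budgets up to the hard-margin budget, the largest squared distance between the MDWSVM and SVM directions is exponentially small in $d/n$. We find its exact exponent below a sharp threshold of order $n\log n$. Above the threshold the two classifiers are identical and pile the same observations. For budgets larger than the hard-margin budget by any fixed factor, the direction is exponentially close to that of DWD. If also $d\gg n\log n$, it equals that direction and the prediction intercept is not unique.

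**Keywords:** Data piling, Distance-weighted discrimination, High dimension, Imbalanced data, Support vector machine

## 1. Introduction

SVM and DWD are two standard linear classifiers for high-dimensional, low sample size (HDLSS) data. SVM tends to place many training observations at exactly the same margin, which is called *data piling* (Marron et al., 2007). DWD was designed to avoid this, but its intercept is sensitive to unequal class sizes.

Qiao and Zhang (2015) combined the two losses, with a common direction and separate intercepts. Sun, Craig and Zhang (2017) carried this construction into the angle-based framework of Zhang and Liu (2014). Their method, MDWSVM, has the angle-based SVM (MSVM) and the angle-based DWD (MDWD) as its parents. They report that it alleviates data piling, that its direction is closer to the Bayes direction than that of MSVM, and that the mixing weight hardly affects the results. The evidence for these statements is numerical. Their theorems concern Fisher consistency and the intercept.

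Several coincidences between classifiers are known in high dimensions. Hall et al. (2005) compared SVM and DWD to first order as $d\to\infty$ with $n$ fixed. Carmichael and Marron (2017) used optimality conditions to relate SVM to the mean difference and maximal data piling directions. Hsu et al. (2021) showed that the hard-margin SVM equals the least squares interpolant when $d$ exceeds a multiple of $n\log n$. Ardeshir et al. (2021) located this transition at $2n\log n$ for isotropic Gaussian data, and Wang et al. (2021) gave sufficient conditions in multiclass problems. None of these results says what adding the DWD loss does. A first-order comparison cannot answer that question, because in our model the two parent directions already agree to first order.

In this paper, we locate the hybrid on a much finer scale. We work with fixed class proportions, i.i.d. sub-Gaussian noise and moderately separated means, under conditions (A1)–(A3) below. For imbalanced data and budgets up to the hard-margin budget, the parent directions are at squared distance of order $n/d$. The hybrid covers only an exponentially small part of this gap, and above an explicit dimension it covers none. Once the budget exceeds the hard-margin value by a fixed factor, the hybrid is exponentially close to the other parent. The results are uniform over these ranges of the budget, so they apply when it is chosen from the data.

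The coincidence resembles exact regularization of convex programs (Mangasarian and Meyer, 1979; Friedlander and Tseng, 2007). There the added term must have a sufficiently small weight. Here any fixed weight below one is eventually small enough.

Section 2 describes the methods and the model. Section 3 states the results, Section 4 evaluates the constants in examples, and Section 5 discusses their scope. All proofs are in the appendix.

## 2. Methodology

In this section, we write the three classifiers as one optimization problem and then specify the data model.

### 2.1 MDWSVM and Its Parents

The data are $(x_i,y_i)\in\mathbb R^d\times\{1,\dots,K\}$, $i=1,\dots,n$. Class $j$ has index set $I_j$ and size $n_j$. Let $W_1,\dots,W_K\in\mathbb R^{K-1}$ be the unit vertices of a regular simplex centered at zero. Then $G_{jk}=\langle W_j,W_k\rangle$ equals $1$ for $j=k$ and $-1/(K-1)$ otherwise.

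A matrix $B\in\mathbb R^{d\times(K-1)}$ and an intercept $\beta_0$ give the rule $\arg\max_j(x^TBW_j+b_j)$, where $b_j=\langle\beta_0,W_j\rangle$. The vector $b$ ranges over all vectors with sum zero. With $z_i=x_iW_{y_i}^T$, the margin of observation $i$ is $\langle B,z_i\rangle+b_{y_i}$. Inner products and norms of matrices are Frobenius unless marked otherwise.

The hinge loss is $\ell_S(u)=(1-u)_+$. The DWD loss $\ell_D(u)$ is $2-u$ for $u\le1$ and $1/u$ for $u>1$. Put
$$
S(B)=\min_b\sum_i\ell_S(\langle B,z_i\rangle+b_{y_i}),\qquad
D(B)=\min_b\sum_i\ell_D(\langle B,z_i\rangle+b_{y_i}).
$$
The program implemented by Sun et al. (2017, equation (6)) is
$$
B_\alpha(C)=\arg\min_{\|B\|^2\le C}\ \alpha D(B)+(1-\alpha)S(B). \tag{1}
$$
MDWSVM takes $0<\alpha<1$ and predicts with an intercept attaining $S(B_\alpha(C))$. The MSVM and MDWD matrices are $B_0(C)$ and $B_1(C)$. We call $C$ the *budget*, and
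$$
C^*=\min\{\|B\|^2:S(B)=0\}
$$
the *hard-margin budget*.

### 2.2 HDLSS Model

We assume the following throughout.

**(A1)** $K\ge2$ is fixed, and $n_j=\rho_jm$ with fixed $1=\rho_1\le\dots\le\rho_K$. Both $m$ and $L=d/m$ tend to infinity.

**(A2)** $x_i=\mu_{y_i}+e_i$. All coordinates of all $e_i$ are i.i.d. from a fixed sub-Gaussian law with mean zero and variance one.

**(A3)** The vectors $\nu_j=\sum_kG_{jk}\mu_k$ satisfy $\|\nu_j\|^2/L\to\delta_j\in[0,\infty)$. If the noise is not Gaussian, then also $\sum_{l=1}^d\min(\nu_{jl}^2,|\nu_{jl}|^3)=o(L)$.

The $\nu_j$ are the centered class means multiplied by $K/(K-1)$. The last condition is automatic when $\delta_j=0$. We call class $j$ a *minority* class if $\rho_j=1$ and a *majority* class otherwise. We write "w.h.p." for "with probability tending to one".

By Lemma 1 in the appendix, w.h.p. the solution of (1) is unique and has squared norm $C$ whenever $\alpha>0$ or $C\le C^*$. Thus $\|B_\alpha(C)-B_{\alpha'}(C)\|^2/C=2-2\cos\varphi$, where $\varphi$ is the Frobenius angle that Sun et al. use to compare directions.

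## 3. Theoretical Properties

We first ask how far the DWD loss can move the solution away from MSVM. Define
$$
\Delta_\alpha=\sup_{0<C\le C^*}\frac{\|B_\alpha(C)-B_0(C)\|^2}{C}.
$$
The answer depends on the constants
$$
s_j^2=\rho_j^2\Big(\delta_j+\sum_k\frac{G_{jk}^2}{\rho_k}\Big),\qquad \bar s=\max_js_j,\qquad s_0=\max_{j:\rho_j=1}s_j,
$$
through
$$
r_\alpha=(1-\alpha)\min\Big\{\frac1{\bar s+\alpha s_0},\ \min_{j:\rho_j>1}\frac{\rho_j-1}{s_j}\Big\},\qquad d_\alpha=\frac{2m\log m}{r_\alpha^2}. \tag{2}
$$
The inner minimum is omitted for balanced data.

**Theorem 1** *Assume (A1)–(A3), and fix $\alpha,\epsilon\in(0,1)$.*

*(a) For each $0<r<r_\alpha$, w.h.p. $\Delta_\alpha\le e^{-Lr^2/2}$.*

*(b) If $d\le(1-\epsilon)d_\alpha$, then $L^{-1}\log\Delta_\alpha\to-r_\alpha^2/2$ in probability. In particular, $\Delta_\alpha>0$ w.h.p.*

*(c) If $d\ge(1+\epsilon)d_\alpha$, then w.h.p., for all $C\le C^*$, MDWSVM and MSVM have the same matrix and the same set of prediction intercepts. Every observation in a majority class has margin exactly one. At $C=C^*$, every observation has margin exactly one.*

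For these budgets, the triangle inequality shows that MDWSVM can improve on MSVM's angle to the Bayes direction by at most $(\pi/2)\sqrt{\Delta_\alpha}$.

The mechanism is as follows. MSVM piles the majority classes, and the auxiliary intercept can place the minority classes on the linear part of $\ell_D$. The DWD loss then gives equal weight to all members of a class. The subgradients at the kink of the hinge loss can absorb these constant weights, so the MSVM solution stays optimal. This fails only through rare observations, and $r_\alpha$ measures how rare they are.

The next proposition shows that the parents are much farther apart.

**Proposition 2** *Assume (A1)–(A3) and $\rho_K>1$. There are constants $c,c'>0$ such that, w.h.p., for all $C\le C^*$,*
$$
c/L\le\|B_1(C)-B_0(C)\|^2/C\le c'/L .
$$

For larger budgets, the hybrid follows MDWD.

**Theorem 3** *Assume (A1)–(A3). Fix $\alpha\in(0,1)$, $\theta>1$ and $0<r<(1-1/\theta)/\bar s$. Then w.h.p.*
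$$
\sup_{C\ge\theta^2C^*}\|B_\alpha(C)-B_1(C)\|^2/C\le e^{-Lr^2/2}.
$$
*If also $d\ge2m\log m/r^2$, then w.h.p., for all $C\ge\theta^2C^*$, we have $B_\alpha(C)=B_1(C)$, and the optimal prediction intercepts form a simplex of dimension $K-1$.*

In the last case, joint optimization amounts to fitting MDWD and then refitting the intercept with the hinge loss. This is the multicategory form of the two-step method that Qiao and Zhang (2015) call naive DWSVM. The choice of intercept within the simplex can matter a great deal.

**Corollary 4** *Assume (A1)–(A3), $d/(m\log m)\to\infty$ and $\delta_j=0$ for all $j$. Fix $\alpha\in(0,1)$ and $\theta>1$, and choose any $C\ge\theta^2C^*$ from the training data. Some optimal MDWSVM solution assigns a new observation from any class to class $K$ w.h.p.*

The average within-group error of this solution tends to $1-1/K$. The assumptions allow balanced classes and diverging distances between the means, in which case the Bayes error tends to zero.

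## 4. Examples

We evaluate (2) at the recommended value $\alpha=1/2$, with bounded class means, so that all $\delta_j=0$. Write $d_{1/2}=a\,n\log m$. Under the condition of Theorem 1(b),
$$
\Delta_{1/2}=\exp\{-(1+o_P(1))\,d/(an)\}.
$$

**Example 1** *For balanced classes, $s_j^2=K/(K-1)$ and*
$$
d_\alpha=\frac{2}{K-1}\Big(\frac{1+\alpha}{1-\alpha}\Big)^2n\log m .
$$
*Hence $a=18/(K-1)$.*

**Example 2** *For three classes in the proportions studied by Sun et al. (2017), the constants are as follows.*

| Class sizes | $s_0^2$ | $\bar s^2$ | $a$ |
|---|---|---|---|
| 1 : 1 : 1 | 3/2 | 3/2 | 9 |
| 1 : 1 : 2 | 11/8 | 4 | ≈ 13.4 |
| 1 : 1 : 4 | 21/16 | 12 | ≈ 21.7 |

Their simulations have $d/n\le10/3$, so the gains observed there do not conflict with our results. Theorem 1 shows that, as $d/n$ grows, more than an exponentially small gain in direction over MSVM at the same budget requires $C>C^*$.

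## 5. Discussion

Under (A1)–(A3), the MDWSVM direction is exponentially close to a parent direction outside the window $C^*<C<\theta^2C^*$, where $\theta>1$ is arbitrary. The budget determines which parent it follows, whatever the fixed mixing weight. This agrees with the insensitivity to $\alpha$ observed by Sun et al. (2017). Corollary 4 also shows that an implementation should state how it selects the intercept.

Our results concern the constrained program (1) with fixed $\alpha$ and fixed class ratios. We have not described the transition inside the window, and we do not claim that the exponent in Theorem 3 is sharp. Correlated noise and bounded $d/n$ remain open.

## Appendix A.

We first prove two lemmas and then the results of Section 3. Put $\sigma=L^{-1/2}$. The letter $c$ denotes positive constants that depend only on fixed parameters and may change between occurrences. All estimates are for large $m$ and are uniform in $C$ and in the weight vectors below.

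Besides elementary properties of the sub-Gaussian norm $\|\cdot\|_{\psi_2}$, we use four published results.

**(F1)** If $\mathcal E$ is the $n\times d$ matrix with rows $e_i^T$ and $n\le d$, then $\|\mathcal E\mathcal E^T/d-I\|_{\rm op}\le c\sqrt{n/d}$ with probability at least $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.6.1).

**(F2)** Suppose $\|X_h-X_{h'}\|_{\psi_2}\le a\,{\rm dist}(h,h')$ on a metric space with diameter at most $\delta$ and covering numbers $\mathcal N(x)$. Then $\|\sup_{h,h'}|X_h-X_{h'}|\|_{\psi_2}\le ca\{\delta+\int_0^\delta\sqrt{\log\mathcal N(x)}\,dx\}$ (Vershynin, 2018, Theorem 8.1.6).

**(F3)** If $L^{-1}\log Ee^{\lambda LX_L}\to\lambda^2\tau^2/2$ for all real $\lambda$, with $\tau>0$, then $L^{-1}\log\Pr(a<\pm X_L<a')\to-a^2/(2\tau^2)$ for $0<a<a'$ (Gärtner–Ellis theorem; Dembo and Zeitouni, 1998, Theorem 2.3.6).

**(F4)** If $X$ has independent coordinates with mean zero, variance one and bounded $\psi_2$ norms, then $\Pr(\|AX-y\|<\|A\|/2)\le2\exp(-c\|A\|^2/\|A\|_{\rm op}^2)$ for every matrix $A$ and vector $y$ (Rudelson and Vershynin, 2013, Corollary 2.4).

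**Notation for dual weights.** Define
$$
\zeta_i=\frac{\rho_{y_i}}L e_i^T\nu_{y_i},\qquad
H_{ik}=\frac{\rho_{y_i}}{\rho_{y_k}}G_{y_iy_k}\Big(\frac{e_i^Te_k}d-1\{i=k\}\Big),\qquad \xi=\zeta+H\mathbf 1 .
$$
Let $\Omega$ be the event that $\|\mathcal E\mathcal E^T/d-I\|_{\rm op}\le c_0\sigma$ and $\|\zeta\|\le c_0\sigma\sqrt m$. The $\zeta_i$ are independent with $\|\zeta_i\|_{\psi_2}\le c\sigma$. Hence $\Omega$ holds w.h.p. for a large constant $c_0$, by (F1) and Chebyshev's inequality. Entrywise multiplication by a positive semidefinite matrix with unit diagonal does not increase the operator norm. So on $\Omega$,
$$
\|H\|_{\rm op}\le c\sigma,\qquad \|\xi\|\le c\sigma\sqrt m.
$$

Let $\mathcal Q$ be the set of $q\in\mathbb R^n$ with average one in each class. For $q\in\mathcal Q$, put
$$
V(q)=\sum_i\frac{q_iz_i}{n_{y_i}},\qquad \eta=\zeta+Hq,\qquad v=q+\eta .
$$
Direct expansion gives
$$
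\langle V(q),z_i\rangle=\mu_j^TV(q)W_j+\frac L{\rho_j}v_i,\qquad i\in I_j. \tag{3}
$$
Call $q\in\mathcal Q$ *admissible* if $(q_i-q_k)(v_i-v_k)\le0$ whenever $y_i=y_k$. Write $U(q)=V(q)/\|V(q)\|$ and $\Gamma=\sum_j\{1/\rho_j+(K-1)\delta_j/K\}$.

**Lemma 1** *The following statements hold on $\Omega$.*

*(a) Let $q$ be admissible. Within each class, $|q_i-q_k|$ and $|v_i-v_k|$ are at most $|\eta_i-\eta_k|$. Moreover $\|V(q)\|^2=(\Gamma+o(1))L$ and*
$$
\|q-\mathbf 1\|+\|v-\mathbf 1\|+\|\eta\|\le c\sigma\sqrt m,\qquad
\max(|q_i-1|,|v_i-1|)\le|\eta_i|+c\sigma. \tag{4}
$$

*(b) $V$ does not vanish on $\mathcal Q$. If $q$ is admissible and $q'\in\mathcal Q$, then $\|U(q)-U(q')\|^2\le c\|q-q'\|^2/m$. If both are admissible, the reverse inequality holds with another constant.*

*(c) We have $0<C^*<\infty$. Let $\alpha\in(0,1]$, or let $\alpha=0$ and $C\le C^*$. Then the solution $B$ of (1) is unique. Let $u_i$ and $u_i^d$ be its margins with any optimal hinge and DWD intercepts. There are weights $p_i\in-\partial\ell_S(u_i)$ and $g_i=-\ell_D'(u_i^d)$, each family having equal class sums, such that*
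$$
\alpha g_i+(1-\alpha)p_i=tq_i/\rho_{y_i},\qquad B=\gamma V(q),\qquad\gamma=\sqrt C/\|V(q)\|,
$$
*where $0<t\le1$ and $q$ is admissible.*

*(d) In (c), both $\gamma L\Gamma$ and $\langle B,V(\mathbf 1)\rangle$ equal $(K+o(1))\sqrt{C/C^*}$. If $\alpha>0$ and $C\le C^*$, the common class sum of $g$ is at least $(1-o(1))m$.*

**Proof.** Since $\eta=v-q$, admissibility gives $(q_i-q_k)^2+(v_i-v_k)^2\le(\eta_i-\eta_k)^2$ within each class. Comparing class variances,
$$
\|q-\mathbf 1\|\le\|\eta\|\le\|\xi\|+c\sigma\|q-\mathbf 1\|.
$$
This proves the first bound in (4). The second follows by averaging the pairwise bounds over $k$.

For any $q,q'\in\mathcal Q$, the vector $q'-q$ has class sums zero. Thus (3) yields
$$
\begin{aligned}
\langle V(q),V(q')-V(q)\rangle&=\frac Lm\sum_i\rho_{y_i}^{-2}(q_i'-q_i)(v_i-1),\\
\|V(q')-V(q)\|^2&=\frac Lm\sum_i\rho_{y_i}^{-2}(q_i'-q_i)(v_i'-v_i)\asymp\frac Lm\|q'-q\|^2 .
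\end{aligned}\tag{5}
$$
In the expansion of $\|V(\mathbf 1)\|^2$, the signal term is $\frac{K-1}K\sum_j\|\nu_j\|^2$. On $\Omega$, the noise term is $L\sum_j1/\rho_j+O(L\sigma)$ and the cross term is $O(L\sigma)$. For admissible $q$, (4) and (5) give $\|V(q)-V(\mathbf 1)\|\le c$. This proves (a).

For admissible $q$, the same relations give
$$
|\langle V(q),V(q')-V(q)\rangle|\le c\|V(q')-V(q)\|.
$$
Taking $q=\mathbf 1$ excludes $V(q')=0$. The inequality also shows that the component of $V(q')$ orthogonal to $V(q)$ has norm at least $\|V(q')-V(q)\|/2$. Therefore
$$
\frac{\|V(q')-V(q)\|}{2\|V(q')\|}\le\|U(q')-U(q)\|\le\frac{2\|V(q')-V(q)\|}{\|V(q)\|},
$$
which proves (b).

Next, $S(B)=0$ if and only if $\sum_j\min_{i\in I_j}\langle B,z_i\rangle\ge K$. Such a $B$ exists, because zero can be strictly separated from the compact convex set $\{V(q):q\in\mathcal Q,\ q\ge0\}$. Hence $0<C^*<\infty$.

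The optimality conditions for (1) give $p$ and $g$ with equal class sums. They also give $\sum_ia_iz_i=\lambda B$, where $a=\alpha g+(1-\alpha)p$, $\lambda\ge0$ and $\lambda(\|B\|^2-C)=0$. We have $a\ne0$ if $\alpha>0$ or $C<C^*$. If $\alpha=0$ and $C=C^*$, take for $p$ the nonzero multipliers of the problem $\min\{\|B\|^2:u_i\ge1\text{ for all }i\}$, scaled into $[0,1]$.

Write the common class sum of $a$ as $tm$, so that $0<t\le1$, and put $q_i=\rho_{y_i}a_i/t$. Then $\lambda B=tmV(q)\ne0$. Every solution therefore lies on the sphere $\|B\|^2=C$, and convexity gives uniqueness. Convexity of the losses and (3) show that $q$ is admissible. This proves (c).

For MSVM at $C^*$, we have $u_i=1$ whenever $q_i>0$. Thus $\sqrt{C^*}\|V(q)\|=\sum_iq_iu_i/n_{y_i}=K$. Together with the estimates for $V$ above, this gives the first claim of (d).

Finally, let $C\le C^*$. The class averages of $u^d$ sum to $\langle B,V(\mathbf 1)\rangle\le K+o(1)$, so one of them is at most $1+o(1)$. By (3) and (4), the mean absolute deviation of $u^d$ in that class is $O(\sigma)$. The function $-\ell_D'$ is 2-Lipschitz and equals one on $(-\infty,1]$. Hence $g$ has average $1-o(1)$ in that class. ■

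The second lemma controls the tails of $\eta$ for all admissible weights at once. It uses the leave-one-out method (see El Karoui et al., 2013). The device of conditioning outside a block of observations is taken from Ardeshir et al. (2021).

**Lemma 2** *Fix $0<r<r'$, and write $N(r)=me^{-Lr^2/2}$. W.h.p., every admissible $q$ has the following properties.*

*(a) Call $i$ exceptional if $|\eta_i|>r's_{y_i}$ and regular otherwise. Then*
$$
T:=\sum_{i\ {\rm exceptional}}(1+\eta_i^2)\le N(r).
$$
*In particular, $T=0$ if $N(r)\le1$.*

*(b) If $N(r')\ge1$, then for each class $j$ and each sign, at least $N(r')$ indices $i\in I_j$ satisfy $rs_j\le\pm\eta_i\le r's_j$.*

**Proof.** Write $\|X\|_*=\|X1_\Omega\|_{\psi_2}$. Integrating the sub-Gaussian tail shows that
$$
\|X\|_*\le\beta\sigma\quad\Longrightarrow\quad E\,1_\Omega(|X|-a)_+^2\le2\beta^2\sigma^2e^{-La^2/\beta^2}\qquad(a>0). \tag{6}
$$
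Let $\Omega_i\supset\Omega$ be defined like $\Omega$, with observation $i$ deleted. Suppose $h_i=0$ and $h$ depends only on the other observations. Conditionally on them, $(Hh)_i$ is a linear form in $e_i$, and on $\Omega_i$,
$$
\|(Hh)_i\|_{\psi_2}\le c\|h\|/\sqrt d. \tag{7}
$$
Bernstein's inequality gives $\|H_{ii}\|_*\le c/\sqrt d$, since $|H_{ii}|\le1$ on $\Omega$. Consequently $\|\xi_i\|_*\le c\sigma$.

*Step 1: a uniform leave-one-out bound.* By Lemma 1(a), each admissible $q$ satisfies $q_i-1=F_{y_i}(\eta_i)$ for some 1-Lipschitz functions $F_j$ on $\mathbb R$. Averaging over a class gives $|F_j(0)|\le c_1\sigma$. In coordinatewise notation,
$$
\eta=\zeta+H\{\mathbf 1+F(\eta)\}. \tag{8}
$$
Fix $R\ge1$. Let $\mathcal F_R$ consist of all $K$-tuples of 1-Lipschitz functions with $|F_j(0)|\le c_1\sigma$ that are constant on $(-\infty,-R]$ and on $[R,\infty)$. On $\Omega$, equation (8) is a contraction. Let $\eta^F$ be its solution, and put $Z_i=\sup_{F\in\mathcal F_R}|\eta_i^F-\xi_i|$.

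On $\Omega_i$, solve (8) with coordinate $i$ deleted. Apply $F$ to the solution and insert a zero in position $i$ to obtain a vector $h^{i,F}$. It does not depend on $e_i$, and contraction gives
$$
\|h^{i,F}\|\le c\sigma\sqrt m,\qquad\|h^{i,F}-h^{i,F'}\|\le2\sqrt n\,\|F-F'\|_\infty .
$$
Approximation on a grid shows that the logarithm of the covering number of $\mathcal F_R$, at uniform distance $x\le1$, is at most $c_R/x$. Apply (7) and (F2) conditionally, with the metric $\|h-h'\|/\sqrt m$. This gives
$$
\Big\|\sup_F|(Hh^{i,F})_i|\Big\|_*\le c\sigma\Big(\sigma+\int_0^{c\sigma}\sqrt{c_R/x}\,dx\Big)\le c_R\sigma^{3/2}.
$$

Let $h=F(\eta^F)$. Subtracting the deleted system from the full one gives $\|(h-h^{i,F})_{-i}\|\le2\|H\|_{\rm op}|1+h_i|$ on $\Omega$. Since $\eta_i^F-\xi_i=(Hh)_i$ and $|h_i|\le c_1\sigma+|\eta_i^F|$, we obtain
$$
|\eta_i^F-\xi_i|\le|(Hh^{i,F})_i|+c\sigma(\sigma+|\eta_i^F|).
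$$
Using $|\eta_i^F|\le|\xi_i|+|\eta_i^F-\xi_i|$ and absorbing the last term gives $\|Z_i\|_*\le c_R\sigma^{3/2}=o(\sigma)$.

*Step 2: removing the truncation.* Let $q$ be admissible, with functions $\tilde F$. Define $F\in\mathcal F_R$ by clipping their arguments to $[-R,R]$. Subtracting the two versions of (8), and using $\|H\|_{\rm op}\le1/2$, gives
$$
\|\eta-\eta^F\|^2\le\|\tilde F(\eta^F)-F(\eta^F)\|^2\le\sum_i(|\xi_i|+Z_i-R)_+^2 .
$$
The right side does not depend on $q$. For large $m$, we have $\||\xi_i|+Z_i\|_*\le c\sigma$ with $c$ independent of $R$.

*Step 3: conditionally independent approximations.* Split each class into $M$ blocks whose sizes differ by at most one. For $i$ in a block $J\subset I_j$, put
$$
w=\nu_j+\sum_{k\notin J}G_{jy_k}e_k/n_{y_k},\qquad\tilde\xi_i=\rho_je_i^Tw/L .
$$
Then $\xi_i-\tilde\xi_i=\sum_{k\in J}H_{ik}$, so $\|\xi_i-\tilde\xi_i\|_*\le c\sigma/\sqrt M$.

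Fix any $\epsilon,A>0$, and then take $R$ and $M$ sufficiently large. Apply (6) to $|\xi_i|+Z_i$ at level $R$, and to $Z_i$ and $\xi_i-\tilde\xi_i$ at level $\epsilon/2$. By Markov's inequality, w.h.p. all admissible $q$ satisfy
$$
\sum_i(|\eta_i-\tilde\xi_i|-\epsilon)_+^2\le me^{-AL}. \tag{9}
$$

*Step 4: tail probabilities.* Given $w$, the variables $\tilde\xi_i$, $i\in J$, are i.i.d. The coordinates of $w-\nu_j$ are i.i.d. and centered, with $\psi_2$ norm at most $c/\sqrt m$. Computing the mean and variance of $\|w\|^2$ gives
$$
\rho_j^2\|w\|^2/L\to\tau_j^2:=s_j^2-\rho_j/M>0
$$
in probability.

Let $\Lambda$ be the log moment generating function of a noise coordinate. The difference $|\Lambda(x)-x^2/2|$ vanishes for Gaussian noise and is at most $c\min(x^2,|x|^3)$ in general. Also $E\sum_l|w_l-\nu_{jl}|^3\le cdm^{-3/2}=o(L)$. By (A3), for every $\lambda$,
$$
L^{-1}\log E(e^{\lambda L\tilde\xi_i}\mid w)=L^{-1}\sum_l\Lambda(\lambda\rho_jw_l)\to\lambda^2\tau_j^2/2
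$$
in probability. Apply (F3) and the Chernoff bound along almost surely convergent subsequences. For $0<a<a'$, this yields
$$
\begin{aligned}
\Pr(a<\pm\tilde\xi_i<a'\mid w)&=\exp\{-L(a^2/(2\tau_j^2)+o_P(1))\},\\
E\{(|\tilde\xi_i|-a)_+^2\mid w\}&\le\exp\{-L(a^2/(2\tau_j^2)+o_P(1))\}.
\end{aligned}\tag{10}
$$

For (a), take $2\epsilon<(r'-r)\min_js_j$ and $A>r'^2/2$. By (9),
$$
T\le c\sum_i(|\eta_i|-r's_{y_i}+\epsilon)_+^2\le c\sum_i(|\tilde\xi_i|-r's_{y_i}+2\epsilon)_+^2+cme^{-AL}.
$$
Since $\tau_j\le s_j$, (10) and the conditional Markov inequality in each block make the right side $o_P(N(r))$.

For (b), take $\epsilon$ small and $M$ large. By (10), the number of indices in one block with $rs_j+2\epsilon<\pm\tilde\xi_i<r's_j-2\epsilon$ is conditionally binomial, w.h.p. with mean at least $e^{cL}N(r')$. It therefore exceeds $2N(r')$ w.h.p. By (9), at most $me^{-AL}/\epsilon^2\le N(r')$ indices have $|\eta_i-\tilde\xi_i|>2\epsilon$. ■

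**Proof of Theorem 1.** We work on $\Omega$ and the events of Lemma 2. Unmarked weights and margins refer to MSVM at a budget $C\le C^*$, with any optimal intercept. By (3), there are numbers $\kappa_j$ such that, for $i\in I_j$,
$$
u_i-1=\frac{\gamma L}{\rho_j}(v_i-\kappa_j),\qquad q_i=\min\{(\kappa_j-\eta_i)_+,\ \rho_j/t\}. \tag{11}
$$
The second identity restates $p_i\in-\partial\ell_S(u_i)$. Averaging it gives $\min\{(\kappa_j)_+,\rho_j/t\}=1+O(\sigma)$. Hence $\kappa_j\ge1-c\sigma$ always, and $\kappa_j=1+O(\sigma)$ if $\rho_j/t$ is bounded away from one.

*Upper bound.* Fix $r<r'<r_\alpha$. We will show that
$$
\|B_\alpha(C)-B_0(C)\|^2/C\le cT/m. \tag{12}
$$
Put $t_*=1/(1+r_\alpha s_0)$ and $t'=\max(t,t_*)$. By (4), a regular $i\in I_j$ has $|q_i-1|<r_\alpha s_j$. Definition (2) then gives three facts about regular indices.

1. We have $t'q_i>t_*(1-r_\alpha\bar s)\ge\alpha$. In particular $q_i>0$, so $u_i\le1$.
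2. In a majority class, $q_i<\alpha+(1-\alpha)\rho_j<\rho_j$. Hence $u_i=1$.
3. In a minority class, $tq_i\le1$ and $t_*q_i<1$. Hence $t'q_i\le1$, and $u_i<1$ is possible only if $t>t_*$.

Thus all regular coordinates lie in the box
$$
\alpha\le t'q_i\le\alpha+(1-\alpha)\rho_{y_i}.
$$
This box has bounded sides and contains $\mathbf 1$. Project $q$ onto it. Then restore each class sum by moving coordinates of that class in one direction, staying inside the box. Call the result $q'\in\mathcal Q$.

The projection moves only exceptional coordinates, each by at most $|\eta_i|+c\sigma$. The restoration has no greater total movement, and it moves each coordinate by a bounded amount. Therefore $\|q'-q\|^2\le cT$.

The weights $p_i'=(t'q_i'-\alpha)/\{(1-\alpha)\rho_{y_i}\}$ lie in $[0,1]$ and have equal class sums. The weights $1/\rho_{y_i}$ also have equal class sums. Consider the inequalities
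$$
\ell_S(u)\ge p_i'(1-u),\qquad\ell_D(u)\ge2\rho_{y_i}^{-1/2}-u/\rho_{y_i}. \tag{13}
$$
When they are summed over the observations, both intercepts cancel. So the objective of (1) has the affine minorant
$$
\Phi(B)=\text{constant}-t'm\langle B,V(q')\rangle .
$$

We claim that the objective at $B_0$ exceeds $\Phi(B_0)$ by at most $c\gamma LT$. For the hinge loss, use the margins $u_i$. For the DWD loss, add $\sqrt{\rho_j}-1$ to the margins of each class $j\ge2$, and subtract the total of these shifts in class 1.

In a majority class, each gap in (13) is at most $|u_i-1|$. In a minority class, the DWD gap is at most $(u_i-1)_+$, and the hinge gap is at most $(u_i-1)_++(1-p_i')(1-u_i)_+$. The majority terms $|u_i-1|$ and the minority terms $(u_i-1)_+$ vanish for regular indices. For exceptional indices they are at most $\gamma L(|\eta_i|+c\sigma)$, by (4) and (11). Their total is at most $c\gamma LT$.

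By (11), it remains to show for each minority class $j$ that
$$
\sum_{i\in I_j:\,u_i<1}(1-p_i')(\kappa_j+|\eta_i|)\le cT. \tag{14}
$$
If $t\le t_*$, all indices in this sum are exceptional and $\kappa_j\le2$, so (14) holds.

If $t>t_*$, then $t'=t$, and the projection lowers no coordinate of class $j$. It raises those in $J=\{k\in I_j:q_k<\alpha/t\}$, each by at most one. These indices are exceptional, and (11) gives $\kappa_j\le1+|\eta_k|$ for each of them. Hence $|J|(1+\kappa_j)\le cT$. For $u_i<1$ we have $q_i=1/t$, so $1-p_i'=t(q_i-q_i')/(1-\alpha)$. These numbers sum to at most $|J|/(1-\alpha)$. The left side of (14) is thus at most $c|J|(\kappa_j+r'\bar s)+T\le cT$. This proves the claim.

Optimality of $B_\alpha$ now gives $\Phi(B_\alpha)\le\Phi(B_0)+c\gamma LT$. We have $\gamma\asymp\sqrt{C/L}$. Since $T=o(m)$, (5) gives $\|V(q')\|\asymp\sqrt L$. It follows that
$$
\langle U(q)-B_\alpha/\sqrt C,\ U(q')\rangle\le cT/m .
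$$
All three matrices have unit norm, so
$$
\|B_\alpha/\sqrt C-U(q')\|^2\le\|U(q)-U(q')\|^2+cT/m.
$$
Lemma 1(b) and the triangle inequality prove (12).

Part (a) follows from Lemma 2(a), where the constant is absorbed by increasing $r$ slightly. For (c), take $r^2=r_\alpha^2/(1+\epsilon)$. Then $N(r)\le1$, so $T=0$ and $B_\alpha=B_0$. Both methods choose their prediction intercept by minimizing the same hinge loss. The statements about margins follow from facts 1 and 2, and from $u_i\ge1$ at $C^*$.

*Lower bound.* Suppose $d\le(1-\epsilon)d_\alpha$. Choose $r_\alpha<r<r'$ so close to $r_\alpha$ that $N:=N(r')\ge1$ and $r'\bar s<1$. Mark the MDWSVM quantities with a superscript $\alpha$. We will find $C\le C^*$ with
$$
\|q^\alpha-q\|^2\ge cN. \tag{15}
$$
Lemma 1(b) then gives $\Delta_\alpha\ge ce^{-Lr'^2/2}$. Since $r'$ can be arbitrarily close to $r_\alpha$, this proves (b). There are two cases, according to which term attains the minimum in (2).

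*Case 1: $r_\alpha s_j=(1-\alpha)(\rho_j-1)$ for a majority class $j$.* Take $C$ so small that $|\langle B,z_i\rangle|\le\sigma$ for all $i$ and all feasible $B$. Any intercept has a nonpositive coordinate, and all margins in the corresponding class are below one. Hence the common class sums of the hinge weights and of the DWD weights are $m$, and $t=t^\alpha=1$.

In class $j$, the DWD weights have average $1/\rho_j$ and differ by at most $4\sigma$. Thus
$$
q_i^\alpha\le\alpha+(1-\alpha)\rho_j+c\sigma=1+r_\alpha s_j+c\sigma\qquad(i\in I_j).
$$
By Lemma 2(b) and (11), at least $N$ indices of this class have $q_i\ge\min(\rho_j,\ 1+rs_j-c\sigma)$. This exceeds the preceding bound by a positive constant, which proves (15).

*Case 2: $r_\alpha(\bar s+\alpha s_0)=1-\alpha$.* Take $C=C^*$. No MSVM margin is below one, so $q_i=(\kappa_j-\eta_i)_+$ and $\kappa_j=1+O(\sigma)$ in every class.

Suppose that $\|q^\alpha-q\|^2\le\beta^2N$ for a small constant $\beta>0$. Then $\|v^\alpha-v\|^2\le4\beta^2N$. Any set of at least $N$ indices therefore contains one at which both differences are at most $3\beta$ in absolute value. By Lemma 2(b), we can find an index $i$ in a class $j$ with $s_j=\bar s$, and an index $k$ in a minority class, such that
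$$
q_i^\alpha\le1-r\bar s+4\beta,\qquad|v_i^\alpha-1|\le4\beta,\qquad q_k^\alpha\ge1+rs_0-4\beta .
$$
The middle bound uses $\eta_i\le r'\bar s<1$, which ensures that $v_i=\kappa_j$.

By Lemma 1(d), $\gamma^\alpha L\le c$, and the average DWD weight in class $j$ is at least $(1-o(1))/\rho_j$. By (3), (4) and the Lipschitz property of $\ell_D'$, the weight $g_i^\alpha$ is within $c\beta$ of that average. Hence
$$
t^\alpha q_i^\alpha\ge\alpha\rho_jg_i^\alpha\ge\alpha-c\beta,\qquad t^\alpha q_k^\alpha\le1.
$$
Combining these inequalities gives $1-r\bar s\ge\alpha(1+rs_0)-c\beta$, that is, $(r-r_\alpha)(\bar s+\alpha s_0)\le c\beta$. This is false for small $\beta$, which proves (15). ■

**Proof of Proposition 2.** Let $q$ and $q^1$ be the MSVM and MDWD weights. The upper bound follows from (4) and Lemma 1(b).

For the lower bound, let $\Pi$ restrict a vector to $I_K$ and subtract its average there. Condition on the noise outside class 1, and put $X=m^{-1/2}\sum_{i\in I_1}e_i$. Then
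$$
\Pi\xi=AX-y,\qquad A=\frac{\rho_KG_{1K}}{L\sqrt m}\,\Pi\mathcal E,
$$
where $A$ and $y$ are fixed by the conditioning. By (F1), w.h.p. $A$ has $n_K-1$ nonzero singular values, all of order $\sigma$. By (F4), $\|\Pi\xi\|\ge c\sigma\sqrt m$ w.h.p. Since $\|\eta^1-\xi\|=O(\sigma^2\sqrt m)$, the same bound holds for $\Pi\eta^1$.

For $C\le C^*$, Lemma 1(d) gives $t^1\ge1-o(1)$ and $\gamma^1L\le c$. So in class $K$, the weight $q_i^1=\rho_Kg_i^1/t^1$ is a Lipschitz function of $v_i^1$ with bounded constant. As $\eta^1=v^1-q^1$, we obtain $\|\Pi v^1\|\ge c\sigma\sqrt m$.

For MSVM, apply Lemma 2 with any $r<r'<r_{1/2}$. Fact 2 above gives $v_i=\kappa_K$ for regular $i\in I_K$. With (4), this gives $\|\Pi v\|^2\le cT=o(\sigma^2m)$. Hence
$$
2\|q^1-q\|\ge\|v^1-v\|\ge c\sigma\sqrt m,
$$
and Lemma 1(b) completes the proof. ■

**Proof of Theorem 3.** Unmarked weights now refer to MDWD at a budget $C\ge\theta^2C^*$. Choose $r<r''<r'<(1-1/\theta)/\bar s$. Lemma 2, applied to the pair $(r'',r')$, gives $T\le N(r'')$.

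Let $\bar u_j$ be the average of $\langle B_1,z_i\rangle$ over $I_j$, and put
$$
l_j=\bar u_j-(\gamma L/\rho_j)(r'\bar s+c\sigma).
$$
By (3) and (4), regular indices in class $j$ satisfy $\langle B_1,z_i\rangle\ge l_j$. Exceptional ones satisfy $\langle B_1,z_i\rangle\ge l_j-\gamma L|\eta_i|$. Since $\sum_j1/\rho_j\le\Gamma$, Lemma 1(d) gives
$$
\sum_jl_j\ge K\theta\{1-r'\bar s-o(1)\}>K. \tag{16}
$$
We can therefore choose an intercept with $b_j>1-l_j$ for all $j$. It shows that $S(B_1)\le\gamma LT$.

To make the result uniform in $C$, we need
$$
S(B_1)\le8t\gamma LT. \tag{17}
$$
This is already proved for $t\ge1/8$. For $t<1/8$, evaluate the hinge loss at the DWD intercept. If $u_i^d<1$, then $q_i\ge1/t$. By (4), $|\eta_i|\ge1/(2t)>4$, so $i$ is exceptional. By (4) again, the same class contains an index $k$ with $|\eta_k|\le1$, and this index must have $u_k^d\ge1$. Hence
$$
1-u_i^d\le u_k^d-u_i^d\le\gamma L|\eta_i-\eta_k|\le4t\gamma L\eta_i^2 .
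$$
Summing proves (17).

The matrix $-tmV(q)=-tmB_1/\gamma$ is a subgradient of $D$ at $B_1$, and $\|B_\alpha\|=\|B_1\|$. Together with the optimality of $B_\alpha$, this gives
$$
\frac{tm}{2\gamma}\|B_\alpha-B_1\|^2\le D(B_\alpha)-D(B_1)\le\frac{1-\alpha}\alpha S(B_1).
$$
By (17) and $\gamma^2L\asymp C$, we conclude that $\|B_\alpha-B_1\|^2/C\le cT/m\le e^{-Lr^2/2}$.

If $d\ge2m\log m/r^2$, then $T=0$, so $B_\alpha=B_1$ and $S(B_1)=0$. The optimal prediction intercepts are the solutions of
$$
\sum_jb_j=0,\qquad b_j\ge1-\min_{i\in I_j}\langle B_1,z_i\rangle\quad(j=1,\dots,K). \tag{18}
$$
By (16), the lower bounds have a negative sum. So (18) is a simplex of dimension $K-1$. ■

**Proof of Corollary 4.** A common translation of the data only changes the intercepts. We may thus assume $\sum_j\mu_j=0$, so that $\|\mu_j\|^2=o(L)$. The exact part of Theorem 3 applies. Choose the vertex of (18) at which equality holds for all $j<K$.

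Since $L/\log m\to\infty$, Lemma 2(a) and (4) give $\max_i|v_i-1|=o_P(1)$. By (3),
$$
\min_{i\in I_j}\langle B_1,z_i\rangle=\gamma L\{1/\rho_j+o_P(1)\}.
$$
For a new observation $x$ from any class, $x^TB_1W_j=o_P(\gamma L)$, because $\|V(q)\|=O(\sqrt L)$. Here $\Gamma=\sum_j1/\rho_j$. By Lemma 1(d), the score of class $K$ minus that of any class $j<K$ is
$$
\gamma L\{\Gamma+1/\rho_j-1/\rho_K+o_P(1)\}-K\ \ge\ K\theta\{1-o_P(1)\}-K,
$$
which is positive w.h.p. ■
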